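\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled]{algorithm2e}
\usepackage[round]{natbib}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\ke}{\mathcal{K}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Online learning with radial kernel losses in high dimension}
\author{Claude}
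\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study adversarial bandits with kernel losses $\ke(a,y_t)$, the rank-one model of Pacchiano, Chatterji and Bartlett, when the dimension $d$ is large. The known regret bounds are governed by the eigendecay of the kernel. Even for the Gaussian kernel they are vacuous while the number of rounds $n$ is polynomial in $d$. We show that this curse of dimensionality can be avoided. For every H\"older continuous radial kernel that is positive definite in all dimensions, and every compact convex action set, a version of exponential weights has regret $\cR_n\le\tilde{\mathcal O}(d^{3/5}n^{4/5})$. There is no condition on the eigenvalues, and the bandwidth enters only through logarithms. We also show that the exponent $4/5$ is exact: for each non-constant kernel of this kind, no algorithm has regret $\mathrm{poly}(d)\,n^{\theta}$ with $\theta<4/5$ on the unit ball. For the Gaussian kernel of fixed bandwidth the exponent remains $4/5$ under noisy feedback.
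\end{abstract}

\section{Introduction}
In an adversarial bandit problem a player repeatedly picks an action $a_t$ from a set $\cA\subset\R^d$ and sees only the loss of that action. For linear and for convex losses, the player can compete with the best fixed action after a number of rounds that is polynomial in $d$. \citet{PCB} proposed kernel losses as a way to go beyond convexity. In their model the loss is $\ip{\Phi(a)}{w_t}_{\mathcal H}$, where $\Phi$ is the feature map of a kernel $\ke$ with reproducing kernel Hilbert space (RKHS) $\mathcal H$. When $\mathcal H$ is infinite dimensional their adversary is \emph{rank one}: it plays $w_t=\Phi(y_t)$ for a point $y_t\in\R^d$, and the loss is $\ke(a,y_t)$. The cumulative loss is then a kernel density estimate, which can have many local minima. The standard examples are radial:
\begin{enumerate}
\item Gaussian losses, $\ke(a,y)=\exp(-\|a-y\|^2/2\sigma^2)$.
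\item Laplace losses, $\ke(a,y)=\exp(-\|a-y\|/\sigma)$, and more generally Mat\'ern losses of any smoothness.
\item Rational quadratic losses, $\ke(a,y)=(1+\|a-y\|^2/\sigma^2)^{-\alpha}$.
\end{enumerate}
Existing algorithms treat this game as a linear bandit in $\mathcal H$ and pay for an effective dimension. This works well when $d$ is constant. In high dimension, however, $\mathcal H$ contains about $d^j$ orthogonal functions of each degree $j$, and the resulting bounds say nothing at any polynomial horizon. We ask whether kernel losses, like linear and convex losses, can be learned in polynomially many rounds, and at what rate.

\subsection{Related Work}
\citet{PCB} proved regret $\tilde{\mathcal O}(n^{\beta/(2(\beta-1))})$ under polynomial eigendecay of order $\beta>2$, and $\tilde{\mathcal O}(\sqrt n)$ under exponential eigendecay. They asked for lower bounds, and for guarantees under slow eigendecay. \citet{TS} allowed any $w_t$ of bounded norm. For that larger class, \citet{ZQSJ} and \citet{Iwa} obtained $\tilde{\mathcal O}(\sqrt{n\gamma_n\log|\cA|})$, where $\gamma_n$ is the maximum information gain. For fixed $d$ this is $\tilde{\mathcal O}(n^{(\nu+d)/(2\nu+d)})$ for the Mat\'ern-$\nu$ kernel and $\sqrt n(\log n)^{\mathcal O(d)}$ for the Gaussian kernel. Nearly matching lower bounds over the RKHS ball are due to \citet{SBC} and \citet{Iwa}, and to \citet{MS} for general kernels. The papers that remove the rank-one condition regard it as a limitation of the original analysis. Our results show that in high dimension it decides whether learning is possible in polynomially many rounds.

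Polynomial dependence on $d$ has long been a goal for convex bandits \citep{BLE}. In unsupervised learning, \citet{LL} and \citet{DK} handle the high order moments of a mixture without paying for the dimension of the moment tensors. Their work suggested to us that a mixture of kernels might be easier than a general element of $\mathcal H$. They observe samples from a fixed mixture, whereas our player observes one number per round from an arbitrary sequence.

We use several existing tools. The algorithm chooses its exploration distribution and estimator by solving a convex program, as in exploration by optimisation \citep{LS,LG,FRSS}. Its estimates are biased downwards, as in \citet{ZQSJ} and \citet{Iwa}. We use optimal designs \citep{KW}, also in regularized form \citep{CKJ}, and clustering by exponential clocks \citep{MPX,MPVX}. The lower bound hides a direction by matching moments, in the manner of \citet{DKS}. It makes information costly, as do the lower bounds for partial monitoring \citep{CLS}.

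\subsubsection*{Contributions}
Our main result is a regret bound of $\tilde{\mathcal O}(d^{3/5}n^{4/5})$ that holds for all the kernels above on all compact convex sets (Theorem~\ref{thm:upper}). To our knowledge it is the first bound of the form $\mathrm{poly}(d)\,n^{1-c}$ for any of them. It rests on an inequality that controls the uniform distance between two positive mixtures of Gaussians by an $L_2$ distance (Theorem~\ref{thm:explore}). We then prove a lower bound of $d^{-4}n^{4/5}$ for every such kernel (Theorem~\ref{thm:lower}), which identifies the exponent. Against the whole RKHS ball the corresponding exponent is $1$ for the Gaussian kernel (Proposition~\ref{prop:ball}). Lastly we extend the upper bound to Gaussian losses with noisy feedback (Theorem~\ref{thm:noise}). These results concern regret only, and our algorithm does not run in polynomial time.

\subsubsection*{Organization of the Paper}
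Section~\ref{sec:notation} fixes the setting. Section~\ref{sec:bandit} presents the algorithm and its regret bound, and Section~\ref{sec:lower} presents the lower bounds. Section~\ref{sec:noise} treats noisy feedback. The proofs are in the appendix.

\subsection{Notation, main definitions and setting}\label{sec:notation}
Write $k_s(x,y)=e^{-s\|x-y\|^2}$ and $D_x(y)=\|x-y\|^2$. For a signed measure $\nu$ write $\nu(f)=\int f\,d\nu$. The letters $C$ and $c$ denote positive constants that may change from line to line. They are universal except in the lower bounds.

\begin{definition}[Radial kernel]\label{def:radial}
A radial kernel is a function $\ke(x,y)=\psi(\|x-y\|^2)=\int k_s(x,y)\,\rho(ds)$, where $\rho$ is a probability measure on $[0,\infty)$ other than the point mass at zero.
\end{definition}
By a theorem of \citet{Sch}, these are exactly the continuous non-constant functions of the distance that are positive definite in every dimension and have $\psi(0)=1$.

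The action set $\cA\subset\R^d$ is compact and convex, with diameter at most $R$. Before the game the adversary fixes $y_1,\dots,y_n\in\cY$, where $\cY=\R^d$ unless we say otherwise. In round $t$ the player picks $a_t\in\cA$ and observes $\ke(a_t,y_t)$.

\begin{definition}[Expected regret]
$\cR_n=\E\sum_{t=1}^n\ke(a_t,y_t)-\min_{a\in\cA}\sum_{t=1}^n\ke(a,y_t)$.
\end{definition}

Let $r_n>0$ satisfy $1-\psi(r_n^2)\le n^{-2}$, and put
\[
L_n=\log\big(en(1+R/r_n)\big).
\]
The kernel enters Theorem~\ref{thm:upper} only through $L_n$. Call $\ke$ \emph{H\"older} if $1-\psi(r^2)\le(r/\sigma)^{\alpha}$ for some $\sigma,\alpha>0$ and all $r$. All of the examples above are H\"older, and for such kernels $L_n=\mathcal O_\alpha(\log(en)+\log(1+R/\sigma))$.

\section{Bandit Feedback Setting}\label{sec:bandit}
Since $\psi$ is strictly decreasing, the feedback determines $\|a_t-y_t\|$. The player can therefore compute $k_s(a_t,y_t)$ for every $s$. We first show that random measurements of this kind control the loss of all actions at once.

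\subsection{Construction of the exploration distribution}
Think of $\bar\mu$ as a guess for the distribution of the adversary's point, and of $\mu$ as the truth.

\begin{theorem}\label{thm:explore}
Let $\cX\subset\cA$ be finite, $s>0$, $\lambda\in(0,1/e]$ and $L=\log(d(1+sR^2)/\lambda)$. There is a compact interval $I\subset(0,\infty)$ with the following property. For every finitely supported distribution $\bar\mu$ on $\R^d$ there is a distribution $\pi$ on $\cA\times I$ such that, for every distribution $\mu$ on $\R^d$, the function $F(a,s')=(\mu-\bar\mu)(k_{s'}(a,\cdot))$ satisfies
\[
\max_{x\in\cX}|F(x,s)|\le CL^C\Big(\lambda+\frac d\lambda\,\|F\|_{L_2(\pi)}\Big).
\]
\end{theorem}

Up to logarithms this says that $\|F\|_\infty^2\lesssim d\,\|F\|_{L_2(\pi)}$. The main idea is Newton's iteration for a reciprocal. A contour integral reduces the Gaussian to functions $1/A$ with $A=z+D_x$ and $|A|\ge1$. For any function $V$,
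\begin{equation}\label{eq:newton}
\frac1A=2V-AV^2+\frac{(1-AV)^2}{A}.
\end{equation}
We take $V$ to be a combination of Gaussians, with coefficients of size $\lambda^{-1/2}$, for which $\bar\mu(|1-AV|^2)\lesssim\lambda$. A product of two Gaussians is a Gaussian centered between them. For this reason the player can measure both $2V-AV^2$ and $|1-AV|^2$. Because $\mu$ is positive, the second measurement bounds the last term of \eqref{eq:newton} under $\mu$. Thus the player can certify that an approximation built for $\bar\mu$ remains accurate under the unknown $\mu$.

\subsection{Bandits Exponential Weights}
To use Theorem~\ref{thm:explore} against an adversary we must dispose of the guess $\bar\mu$. A \emph{probe} $\omega$ consists of an action $a_\omega\in\cA$ and a function $\phi_\omega:\cY\to[0,1]$. We require that, after playing $a_\omega$ in round $t$, the player can compute a number $Y_t\in[0,1]$ with conditional mean $\phi_\omega(y_t)$. Each pair $(a,s)$ gives a probe with $\phi_\omega=k_s(a,\cdot)$.

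\begin{definition}[Revealing probes]\label{def:reveal}
Let $\epsilon\in(0,1]$ and $B\ge1$. A finite set $\cQ$ of probes is $(\epsilon,B)$-revealing for a finite set $\cX\subset\cA$ if the following holds. For every finitely supported distribution $\bar\mu$ on $\cY$ there is a distribution $\pi$ on $\cQ$ such that, for all finitely supported distributions $\mu$ on $\cY$ and all $x\in\cX$,
\[
|(\mu-\bar\mu)(\ke(x,\cdot))|\le\epsilon+B\big(\E_{\omega\sim\pi}[(\mu-\bar\mu)(\phi_\omega)^2]\big)^{1/2}.
\]
\end{definition}

\begin{definition}[Optimistic estimator]
An optimistic estimator consists of a distribution $\pi$ on $\cQ$ together with $b_x\in[-2B,2B]$ and $G_x\in\R^{\cQ}$ for each $x\in\cX$, such that
\[
\sum_{\omega}\frac{G_x(\omega)^2}{\pi(\omega)}\le B^2
\quad\text{and}\quad
\underline{\ke}(x,y):=b_x+\sum_\omega G_x(\omega)\phi_\omega(y)\le\ke(x,y)\quad\text{for all }y\in\cY .
\]
Here $G_x(\omega)$ must vanish when $\pi(\omega)=0$, and $0/0=0$.
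\end{definition}

\begin{lemma}\label{lem:estimator}
If $\cQ$ is $(\epsilon,B)$-revealing for $\cX$, then for every distribution $q$ on $\cX$ there is an optimistic estimator with
\begin{equation}\label{eq:tight}
\E_{x\sim q}\big[\ke(x,y)-\underline{\ke}(x,y)\big]\le\epsilon\qquad\text{for all }y\in\cY .
\end{equation}
\end{lemma}

\subsection{Bandit Algorithm and Regret Bound}
\begin{algorithm}[t]
\SetKwInOut{Input}{Input}
\Input{Finite set $\cX$, $(\epsilon,B)$-revealing probes $\cQ$, learning rate $\eta>0$, mixing coefficient $\gamma\in(0,1]$.}
Let $q_1$ be uniform on $\cX$.

\For{$t=1,\dots,n$}{
Find an optimistic estimator $(\pi,b,G)$ that satisfies \eqref{eq:tight} for $q_t$.

With probability $\gamma$, draw $\omega\sim\pi$, play $a_\omega$ and set $\tilde\ell_t(x)=b_x+G_x(\omega)Y_t/(\gamma\pi(\omega))$.

Otherwise play $a_t\sim q_t$ and set $\tilde\ell_t(x)=b_x$.

Let $\hat\ell_t(x)$ be $\tilde\ell_t(x)$ clipped to $[-1/\eta,1/\eta]$, and put $q_{t+1}(x)\propto q_t(x)\exp(-\eta\hat\ell_t(x))$.
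}
\caption{Bandit Information: Exponential Weights with Probes}\label{alg}
\end{algorithm}

Algorithm~\ref{alg} runs exponential weights on these estimators. Its exploration distribution changes with $q_t$.

\begin{proposition}\label{prop:reduction}
For a suitable $\eta$, the expected regret of Algorithm~\ref{alg} against each $x\in\cX$ is at most
\[
n(\epsilon+\gamma)+11B\sqrt{n\log|\cX|/\gamma}.
\]
\end{proposition}

Theorem~\ref{thm:explore} supplies probes with $\epsilon\approx\lambda$ and $B\approx d/\lambda$, and a net of $\cA$ has $\log|\cX|\approx d$. The choice $\gamma=\lambda=(d^3/n)^{1/5}$ gives our main result.

\begin{theorem}\label{thm:upper}
For every radial kernel, every compact convex set $\cA\subset\R^d$ and every $n$, there are inputs for which Algorithm~\ref{alg} satisfies, for all $y_1,\dots,y_n\in\R^d$,
\[
\cR_n\le CL_n^C\,d^{3/5}n^{4/5}.
\]
\end{theorem}

\begin{remark}
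For H\"older kernels the average regret is at most $\epsilon$ after $\tilde{\mathcal O}(d^3/\epsilon^5)$ rounds, even if the bandwidth is polynomially small. Definition~\ref{def:reveal} is unchanged when $\ke$ is replaced by $1-\ke$, so the bound also holds when $\ke$ is a reward.
\end{remark}

\section{Lower Bounds}\label{sec:lower}
The analysis above spends $\lambda^{-4}$ probes to reach accuracy $\lambda$ and is charged a constant for each of them. The resulting exponent cannot be improved.

\begin{theorem}\label{thm:lower}
Let $\ke$ be a radial kernel and $M\ge16$ an integer. There is a $d_0$ such that the following holds whenever $d\ge d_0$, $d^{16}\le n\le d^M$ and $\cA$ is the unit ball of $\R^d$. For every algorithm there are $y_1,\dots,y_n\in\cA$ with
\[
\cR_n\ge d^{-4}\,n^{4/5}.
\]
\end{theorem}

At the horizon $n=d^M$ the minimax regret of a H\"older radial kernel is therefore $n^{4/5\pm\mathcal O(1/M)}$. Letting $M$ grow gives the exact exponent.

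\begin{corollary}\label{cor:exponent}
Fix a H\"older radial kernel, and let $\cR^*_n(d)$ be the minimax regret on the unit ball of $\R^d$. Then
\[
\inf\big\{\theta:\ \text{there is a $C$ with }\cR_n^*(d)\le Cd^Cn^\theta\text{ for all }n,d\big\}=\frac45 .
\]
\end{corollary}

Smaller exponents are possible when $d$ is fixed, for instance for the Gaussian kernel. The corollary says that their constants must grow faster than every power of $d$.

In the proof the adversary draws $y_t$ from a random subspace $V_{u'}$, indexed by a unit vector $u'\in\R^k$. Every optimal action has a projection of the same length on all of these subspaces, so such actions reveal essentially nothing about $u'$. The law of $u'$ has an atom of mass $\varepsilon\approx k^{-m}$ at a hidden vector $u$, and this atom improves one action by about $\varepsilon$. The first $2m$ moments of the law are those of the uniform distribution. Finding $u$ then costs about $\varepsilon^{-4}$ in regret, while ignoring it costs $\varepsilon n$.

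For comparison we record a standard needle in a haystack argument. It shows that Theorem~\ref{thm:upper} cannot follow from any bound that holds over the RKHS ball.

\begin{proposition}\label{prop:ball}
Let $\ke$ be Gaussian with bandwidth $\sigma$, let $\cA$ be the unit ball, and let the adversary play any $w_t$ with $\|w_t\|_{\mathcal H}\le1$. For each positive integer $M$ there is a $c=c(\sigma,M)>0$ such that the minimax regret is at least $cn$ for all large $d$ and all $n\le d^M$.
\end{proposition}

\section{Application: Gaussian Losses with Noisy Feedback}\label{sec:noise}
Theorem~\ref{thm:upper} uses the exact value of the loss to change the bandwidth. For the Gaussian kernel the identity \eqref{eq:newton} can be applied at a single bandwidth, and then noisy feedback is enough.

\begin{theorem}\label{thm:noise}
Let $\ke$ be Gaussian with bandwidth $\sigma$ and let $\cY=\cA$. Suppose that the player observes only a random variable $Y_t\in[0,1]$ with conditional mean $\ke(a_t,y_t)$. There are inputs for which Algorithm~\ref{alg} satisfies
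\[
\cR_n\le d^{3/5}n^{4/5}\exp\Big(C(1+R^2/\sigma^2)\sqrt{\log(en)}\Big).
\]
\end{theorem}

For fixed $R/\sigma$ this is $d^{3/5}n^{4/5+o(1)}$. Exact feedback is a special case, so the exponent is optimal by Theorem~\ref{thm:lower}. The guarantees of an optimistic estimator are preserved by averaging over $y$. Hence the theorem also covers an adversary whose loss in each round is an arbitrary mixture $\int_{\cA}\ke(\cdot,y)\,\mu_t(dy)$.

\section{Conclusions}
Against a rank-one adversary, radial kernel losses can be learned in a number of rounds polynomial in the dimension. The best exponent compatible with this is $4/5$, whatever the smoothness of the kernel. Our bounds do not determine the optimal power of $d$. We also leave open the rate under noisy feedback for kernels other than the Gaussian, and whether the algorithm can be implemented with polynomially many calls to an offline optimization oracle.

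\newpage
\appendix
\noindent\textbf{\Large Appendix}

\subsection*{Organization of the Appendix and Roadmap of the Proof}
Appendix~\ref{app:regret} derives Theorem~\ref{thm:upper} from Theorem~\ref{thm:explore}. Appendix~\ref{app:explore} proves Theorem~\ref{thm:explore}: it approximates each Gaussian by nearby Gaussians and feeds these approximations into \eqref{eq:newton}. The lower bounds are proved in Appendix~\ref{app:lower}, and Theorem~\ref{thm:noise} in Appendix~\ref{app:noise}. The classical facts (T1)--(T4) that we quote are stated in Appendix~\ref{app:tech}.

\section{Bandits Exponential Weights Regret Bound}\label{app:regret}

\begin{proof}[Proof of Lemma~\ref{lem:estimator}]
Fix $\bar\mu$, the corresponding $\pi$, and $x\in\cX$. By Definition~\ref{def:reveal}, every $\mu$ satisfies
\[
\min_{\|g\|_{L_2(\pi)}\le B}\Big\{\E_{\omega\sim\pi}\big[g(\omega)(\mu-\bar\mu)(\phi_\omega)\big]-(\mu-\bar\mu)(\ke(x,\cdot))\Big\}\le\epsilon .
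\]
By the minimax theorem (T1), a single $g_x$ works for all $\mu$. Put
\[
G_x=\pi g_x,\qquad b_x=\bar\mu(\ke(x,\cdot))-\epsilon-\sum_\omega G_x(\omega)\bar\mu(\phi_\omega).
\]
Then $|b_x|\le1+B\le2B$, and taking $\mu=\delta_y$ gives $\underline\ke(x,y)\le\ke(x,y)$. We have found an optimistic estimator with $\bar\mu(\ke(x,\cdot)-\underline\ke(x,\cdot))=\epsilon$ for all $x$.

The function $(G,\pi)\mapsto G^2/\pi$ is convex and lower semicontinuous, so the optimistic estimators form a compact convex set. The quantity $\E_{x\sim q}\,\bar\mu(\ke(x,\cdot)-\underline\ke(x,\cdot))$ is affine in the estimator and in $\bar\mu$. A second application of (T1) gives \eqref{eq:tight}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:reduction}]
Given the past, $\tilde\ell_t(x)$ has mean $\underline\ke(x,y_t)$ and second moment at most $8B^2+2B^2/\gamma\le v:=10B^2/\gamma$. Since $|\hat\ell_t(x)-\tilde\ell_t(x)|\le\eta\tilde\ell_t(x)^2$, clipping changes the mean by at most $\eta v$. The inequality $e^{-u}\le1-u+u^2$ for $|u|\le1$ and the usual telescoping sum give
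\[
\sum_t\big(\ip{q_t}{\hat\ell_t}-\hat\ell_t(x)\big)\le\frac{\log|\cX|}\eta+\eta\sum_t\ip{q_t}{\hat\ell_t^2}.
\]
Take expectations, and use optimism at $x$ and \eqref{eq:tight} at $q_t$. This yields
\[
\E\sum_t\big(\ip{q_t}{\ke(\cdot,y_t)}-\ke(x,y_t)\big)\le n\epsilon+\frac{\log|\cX|}\eta+3\eta nv .
\]
The probes add at most $\gamma n$ to the loss. Optimizing $\eta$ and using $2\sqrt{30}<11$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\gamma=\lambda=(d^3/n)^{1/5}$. The regret never exceeds $n$, so we may assume that $\lambda\le1/e$ and that the value of $\epsilon$ below is at most one.

\textbf{Step 1: Discretizing the actions.} Let $\cX\subset\cA$ be an $r_n$-net with $|\cX|\le(1+2R/r_n)^d$, so that $\log|\cX|\le CdL_n$. If $\|a-x\|\le r_n$ then $|\ke(a,y)-\ke(x,y)|\le\|\Phi(a)-\Phi(x)\|_{\mathcal H}\le\sqrt2/n$. Restricting the comparator to $\cX$ therefore costs at most $\sqrt2$.

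\textbf{Step 2: Discretizing the kernel.} The definition of $r_n$ gives $\rho((r_n^{-2},\infty))\le2/n^2$. Choose $s_-\in(0,r_n^{-2})$ with $\rho((0,s_-))\le\lambda$. The map $s\mapsto k_s$ is continuous in the supremum norm on $[s_-,r_n^{-2}]$, and $F(x,0)=0$. Hence there are finitely many $s_i\in[s_-,r_n^{-2}]$ and weights $\rho_i\ge0$ of sum one such that, for all $\mu$, $\bar\mu$ and $x$,
\[
|(\mu-\bar\mu)(\ke(x,\cdot))|\le C\lambda+\sum_i\rho_i|F(x,s_i)| .
\]
Apply Theorem~\ref{thm:explore} to each $s_i$ to obtain $\pi_i$. In each case $L\le CL_n$, because $d/\lambda\le n$. With $\pi=\sum_i\rho_i\pi_i$, Jensen's inequality bounds the right side by $CL_n^C(\lambda+\frac d\lambda\|F\|_{L_2(\pi)})$.

\textbf{Step 3: Discretizing the probes.} The distribution $\pi$ lives on $\cA\times I$ for a compact $I\subset(0,\infty)$ that does not depend on $\bar\mu$. The functions $k_s(a,\cdot)$ with $(a,s)\in\cA\times I$ form a compact set in the supremum norm. Let $\cQ$ be a finite $(\lambda^2/d)$-net of this set. Rounding $\pi$ to $\cQ$ changes $\|F\|_{L_2(\pi)}$ by at most $2\lambda^2/d$. So $\cQ$ is $(\epsilon,B)$-revealing with $\epsilon=CL_n^C\lambda$ and $B=CL_n^Cd/\lambda$. Proposition~\ref{prop:reduction} now gives $\cR_n\le CL_n^C(n\lambda+\sqrt{nd^3/\lambda^3})$, and both terms equal $d^{3/5}n^{4/5}$.
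\end{proof}

\section{Exploration Distribution Properties}\label{app:explore}

\subsection{Technical Results used in Proof of Theorem~\ref{thm:explore}}
The first lemma approximates every Gaussian in $L_2(\bar\mu)$ by nearby Gaussians whose centers are drawn from one common distribution.

\begin{lemma}\label{lem:local}
Let $\cX\subset\R^d$ be finite and $\bar\mu$ finitely supported. Let $\lambda\in(0,1/e]$, $L\ge\log(1/\lambda)$ and $\Lambda=400L^3$. For each $s>0$ there are a distribution $\pi_s$ on $\cX$ and functions $h_{x,s}:\cX\to\R$, for $x\in\cX$, such that, with $v_{x,s}=\E_{b\sim\pi_s}[h_{x,s}(b)k_s(b,\cdot)]$:
\begin{enumerate}
\item $h_{x,s}(b)=0$ unless $s\|x-b\|^2\le\Lambda$;
\item $\|h_{x,s}\|_{L_2(\pi_s)}^2\le2/\lambda$;
\item $\|(1+sD_x)(k_s(x,\cdot)-v_{x,s})\|_{L_2(\bar\mu)}\le C\Lambda\sqrt\lambda$.
\end{enumerate}
On any compact interval in $(0,\infty)$, $\pi_s$ and $h_{x,s}$ can be taken piecewise constant in $s$.
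\end{lemma}

\begin{proof}
Let $r=\sqrt{L/s}$, so that $k_s\le\lambda$ at distances beyond $r$. Call $x\in\cX$ \emph{heavy} if the closed ball of radius $r$ around $x$ has $\bar\mu$-mass above $\lambda$. If $x$ is not heavy we set $h_{x,s}=0$ and note that $\|k_s(x,\cdot)\|^2_{L_2(\bar\mu)}\le2\lambda$. If no point is heavy, take any $\pi_s$ and go to Step 3.

\textbf{Step 1: A partition with small overlap.} Let $b_1,\dots,b_N$ be a maximal set of heavy points at mutual distances above $2r$. Then $N\le1/\lambda$, and every heavy point is within $2r$ of some $b_i$. Draw independent standard exponential variables $E_1,\dots,E_N$. Assign each heavy $x$ to the cell $\cC_i$ whose index minimizes $E_ie^{\|x-b_i\|/r}$. Let $\cC_i^+$ be the set of points of $\R^d$ within distance $r$ of $\cC_i$.

Fix $y$ and let $p_j=e^{-\|y-b_j\|/r}$. If $y\in\cC_i^+$, then $E_i/p_i\le e^2E_j/p_j$ for all $j\ne i$. This event has probability
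\[
\frac{e^2p_i}{e^2p_i+\sum_{j\neq i}p_j}\le\frac{e^2p_i}{\sum_jp_j}.
\]
Hence $\E\sum_i\bar\mu(\cC_i^+)\le e^2$. Also, all $E_i$ lie in $[\lambda/8,8/\lambda]$ with probability at least $3/4$. By Markov's inequality we can fix an outcome where they do and where $\sum_i\bar\mu(\cC_i^+)\le2e^2<16$. Each $x\in\cC_i$ then has $\|x-b_i\|\le(2+\log(64/\lambda^2))r\le9Lr$. Thus $s\,\mathrm{diam}(\cC_i)^2\le324L^3$.

\textbf{Step 2: An optimal design.} Work in the direct sum of the spaces $L_2(\bar\mu|_{\cC_i^+})$. For $x\in\cC_i$, let $g_x$ equal $k_s(x,\cdot)$ in the $i$th summand and zero in the others. For a distribution $\pi$ on the heavy points let $\Sigma=\E_{b\sim\pi}[g_b\otimes g_b]$, which is block diagonal.

The trace of $\Sigma^{1/2}$ is the nuclear norm of the map $h\mapsto\E_\pi[h(b)g_b]$ on $L_2(\pi)$. The $i$th block of this map factors through the RKHS of $k_s$, and the two factors have Hilbert--Schmidt norms $\pi(\cC_i)^{1/2}$ and $\bar\mu(\cC_i^+)^{1/2}$. So
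\[
\operatorname{tr}\Sigma^{1/2}\le\sum_i\sqrt{\pi(\cC_i)\bar\mu(\cC_i^+)}\le4 .
\]
Let $\pi_s$ maximize $\log\det(\Sigma+\lambda^2)$. For heavy $x$ put $u=(\Sigma+\lambda^2)^{-1}g_x$. The first order optimality condition gives
\[
\ip{g_x}{u}\le\operatorname{tr}\big(\Sigma(\Sigma+\lambda^2)^{-1}\big)\le\frac{\operatorname{tr}\Sigma^{1/2}}{2\lambda}\le\frac2\lambda .
\]
Set $h_{x,s}(b)=\ip{g_b}{u}$ for heavy $b$, and zero otherwise. This vanishes outside the cell of $x$, which proves Part 1. Moreover $g_x-\E_{\pi_s}[h_{x,s}(b)g_b]=\lambda^2u$ and $\|h_{x,s}\|^2+\lambda^2\|u\|^2=\ip{g_x}{u}$. This proves Part 2. It also shows that the error $e_x=k_s(x,\cdot)-v_{x,s}$ has squared norm at most $2\lambda$ on $\cC_i^+$, where $x\in\cC_i$. Outside $\cC_i^+$ we have $|e_x|\le(1+\sqrt{2/\lambda})\lambda$.

\textbf{Step 3: The weight.} We now know that $\|e_x\|_{L_2(\bar\mu)}\le C\sqrt\lambda$ for all $x\in\cX$. This gives Part 3 on the region $sD_x\le4\Lambda$. Outside this region every center $b$ used in $v_{x,s}$ satisfies $D_b\ge D_x/4$. There,
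\[
(1+sD_x)|e_x|\le(1+\sqrt{2/\lambda})(1+sD_x)e^{-sD_x/4}\le C\Lambda\sqrt\lambda .
\]
Finally, $\cX$ and the support of $\bar\mu$ are finite. So the choices made for $s$ remain valid in a neighborhood of $s$ once $C$ is doubled. Compactness gives the last claim.
\end{proof}

The next lemma writes the exponential in terms of reciprocals.

\begin{lemma}\label{lem:contour}
For each integer $J\ge2$ there is a complex measure $\kappa$ on the line $\operatorname{Re}z=1$ such that $\int|z|^2\,d|\kappa|\le CJ^8$ and, for all $D\ge0$,
\[
\Big|e^{-D}-\int\frac{\kappa(dz)}{z+D}\Big|\le4e^{-J}.
\]
\end{lemma}
\begin{proof}
Let $P(z)=1-(z/(z-J))^J$ and $\kappa(dz)=e^zP(z)^4\,dz/(2\pi i)$, with the line oriented upwards. If $\operatorname{Re}z\le1$ then $|z|\le|z-J|$, so $|P(z)|\le J\,|1-z/(z-J)|\le J^2/|z|$. This gives the moment bound and allows us to close the contour to the left. The only pole there is at $-D$, so the integral equals $e^{-D}P(-D)^4$. The error is at most $4e^{-D}(D/J)^J\le4e^{-J}$.
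\end{proof}

The last lemma recovers derivatives from function values. It is the source of the factor $d$ in Theorem~\ref{thm:explore}.

\begin{lemma}\label{lem:deriv}
Let $\mathcal P$ be a space of real functions on a finite set $\cX'$, of dimension at most $(d+2)^2$, and let $\pi'$ be its design from (T2). Let $\theta_0\in(0,1]$ and $J\ge3$. For $x\in\cX'$ let $\varphi_x\in C^J[0,\theta_0]$ satisfy $\theta_0^J\|\varphi_x^{(J)}\|_\infty\le H$. Suppose that $x\mapsto\varphi_x^{(j)}(0)$ belongs to $\mathcal P$ for $j=0,1,2$. Then, with $x'\sim\pi'$ and $\theta$ uniform on $[0,\theta_0]$,
\[
\max_{x\in\cX',\,j\le2}|\varphi_x^{(j)}(0)|\le CdJ^5\theta_0^{-2}\Big(\big(\E\,\varphi_{x'}(\theta)^2\big)^{1/2}+H/J!\Big).
\]
\end{lemma}
\begin{proof}
The Taylor polynomial of $\varphi_{x'}$ of degree $J-1$ at zero is within $H/J!$ of $\varphi_{x'}$ on $[0,\theta_0]$. Applying (T3) to it gives $|\varphi_{x'}^{(j)}(0)|\le4J^5\theta_0^{-2}\big((\E_\theta\varphi_{x'}(\theta)^2)^{1/2}+H/J!\big)$. Now apply (T2).
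\end{proof}

\subsection{Proof of Theorem~\ref{thm:explore}}
Rescale space so that the given scale is one. Then $L=\log(d(1+R^2)/\lambda)$, and the letter $s$ is free for other scales. Let
\[
J=\lceil3L\rceil+1,\qquad s_0=\lambda^2/(1+R^2),\qquad I=[s_0,4(s_0+J)],\qquad\nu=\mu-\bar\mu .
\]
Note that $e^{-J}\le\lambda$ and $1/J!\le2^{-3L}\le\lambda^2/d$. Apply Lemma~\ref{lem:local} on $[s_0,s_0+J]$. Fix $x_0\in\cX$ and let $w=k_{s_0}(x_0,\cdot)$. This very wide Gaussian replaces the constant $1$ in \eqref{eq:newton}, which lets us handle unbounded $y$. The function $k_{s_0}(\cdot,y)$ is $\sqrt{s_0}$-Lipschitz, so $|w-k_{s_0}(x,\cdot)|\le\lambda$ for every $x\in\cX$.

\textbf{Step 1: Reduction to reciprocals.} We have $(1-w^2)e^{-D_x}\le2(\lambda+s_0D_x)e^{-D_x}\le4\lambda$. By Lemma~\ref{lem:contour},
\begin{equation}\label{eq:step1}
|F(x,1)|\le C\lambda+\int\Big|\nu\Big(\frac{w^2}{z+D_x}\Big)\Big|\,|\kappa|(dz).
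\end{equation}
Fix $x\in\cX$ and $z$ with $\operatorname{Re}z=1$. Write $A=z+D_x$, so that $|A|\ge1$.

\textbf{Step 2: An approximate reciprocal.} Define
\[
V=\int_0^Je^{-\tau z}v_{x,s_0+\tau}\,d\tau,\qquad E=w-AV .
\]
Let $e_s=k_s(x,\cdot)-v_{x,s}$. Since $A\int_0^Je^{-\tau z}k_{s_0+\tau}(x,\cdot)\,d\tau=k_{s_0}(x,\cdot)(1-e^{-JA})$,
\[
E=\big(w-k_{s_0}(x,\cdot)\big)+k_{s_0}(x,\cdot)e^{-JA}+A\int_0^Je^{-\tau z}e_{s_0+\tau}\,d\tau .
\]
For every $s>0$ we have $|A|\le|z|(1+1/s)(1+sD_x)$. Also
\[
W:=\int_0^Je^{-\tau}\Big(1+\frac1{s_0+\tau}\Big)d\tau\le2+\log(1+1/s_0)\le CL .
\]
Part 3 of Lemma~\ref{lem:local} gives $\|E\|_{L_2(\bar\mu)}\le2\lambda+C|z|W\Lambda\sqrt\lambda$, and so $\bar\mu(|E|^2)\le CL^C|z|^2\lambda$.

\textbf{Step 3: Positivity.} We have the identity $w^2/A=2wV-AV^2+E^2/A$. Because $\mu$ and $\bar\mu$ are positive measures,
\[
|\nu(E^2/A)|\le(\mu+\bar\mu)(|E|^2)=\nu(|E|^2)+2\bar\mu(|E|^2).
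\]
Therefore
\begin{equation}\label{eq:step3}
|\nu(w^2/A)|\le2|\nu(w\cdot V)|+|\nu(AV\cdot V)|+|\nu(E\cdot\bar E)|+CL^C|z|^2\lambda .
\end{equation}

\textbf{Step 4: A common representation.} Let $\mathbb P$ be the following distribution of a pair $(b,s)$. With probability $1/2$ the pair is $(x_0,s_0)$. Otherwise $s=s_0+\tau$, where $\tau$ has density $e^{-\tau}(1+1/(s_0+\tau))/W$ on $[0,J]$, and $b\sim\pi_s$. This distribution does not depend on $x$, $z$ or $\mu$. Write $A=z+s^{-1}\cdot sD_x$ and use Parts 1 and 2 of Lemma~\ref{lem:local}. Each $U\in\{w,V,AV,E,\bar E\}$ then has the form
\begin{equation}\label{eq:rep}
U=\E_{(b,s)\sim\mathbb P}\big[(\alpha(b,s)+\beta(b,s)\,sD_x)\,k_s(b,\cdot)\big],\qquad
\big\||\alpha|+|\beta|\big\|_{L_2(\mathbb P)}\le\frac{CL|z|}{\sqrt\lambda},
\end{equation}
where $\alpha$ and $\beta$ vanish unless $s\|x-b\|^2\le\Lambda$.

\textbf{Step 5: Measuring products.} Draw $(b,s)$ and $(b',s')$ independently from $\mathbb P$. Put $S=s+s'$ and $a=(sb+s'b')/S$, which lies in $\cA$ by convexity. The product $k_s(b,\cdot)k_{s'}(b',\cdot)$ equals $k_S(a,\cdot)$ times a constant in $(0,1]$. Let $\cX'=\{x'\in\cX:S\|x'-a\|^2\le2\Lambda\}$. If both pairs have non-zero coefficients in \eqref{eq:rep}, then $x\in\cX'$ by convexity of the squared norm. Define
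\[
\Xi=\max_{x'\in\cX',\,j\le2}\big|\nu\big((SD_{x'})^jk_S(a,\cdot)\big)\big|,
\]
with $\Xi=0$ if $\cX'$ is empty. Expanding the product and using the Cauchy--Schwarz inequality, any two functions $U,U'$ of the form \eqref{eq:rep} satisfy
\begin{equation}\label{eq:product}
|\nu(UU')|\le\frac{CL^2|z|^2}\lambda\,(\E\,\Xi^2)^{1/2}.
\end{equation}
To bound $\Xi$, let $\varphi_{x'}(\theta)=\nu(e^{-\theta SD_{x'}}k_S(a,\cdot))$ for $x'\in\cX'$. The product formula for Gaussians gives
\begin{equation}\label{eq:probe}
|\varphi_{x'}(\theta)|\le\Big|F\Big(\frac{a+\theta x'}{1+\theta},\,(1+\theta)S\Big)\Big| .
\end{equation}
Up to sign, the numbers $\varphi^{(j)}_{x'}(0)$ with $j\le2$ are those in the definition of $\Xi$. As functions of $x'$ they lie in the span $\mathcal P$ of the pairwise products of $1,x'_1,\dots,x'_d,\|x'\|^2$. Since $SD_{x'}\le2SD_a+4\Lambda$, for $\theta\ge0$ we have
\[
|\varphi_{x'}^{(J)}(\theta)|\le2\sup_{u\ge0}(2u+4\Lambda)^Je^{-u}\le2(2J+4\Lambda)^J .
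\]
So Lemma~\ref{lem:deriv} applies with $\theta_0=1/(2J+4\Lambda)$ and $H=2$.

Draw $x'$ and $\theta$ as in that lemma, taking $x'=x_0$ if $\cX'$ is empty. Let $\pi$ be the law of the argument of $F$ in \eqref{eq:probe}. It is supported on $\cA\times I$ and does not depend on $x$, $z$ or $\mu$. We obtain
\[
(\E\,\Xi^2)^{1/2}\le CL^Cd\,\big(\|F\|_{L_2(\pi)}+\lambda^2/d\big).
\]
Together with \eqref{eq:step3} and \eqref{eq:product}, this gives $|\nu(w^2/A)|\le CL^C|z|^2(\lambda+\frac d\lambda\|F\|_{L_2(\pi)})$. Substituting into \eqref{eq:step1} and using $\int|z|^2d|\kappa|\le CJ^8$ completes the proof. \qed

\section{Regret Lower Bounds}\label{app:lower}

\subsection{Construction of the adversary}
In the proof of Theorem~\ref{thm:lower}, constants may depend on $\ke$ and $M$, and $d$ is large. Let $p=8M$, and let $k$ be the largest integer with $p\sum_{i=1}^pk^i\le d$. Then $k^p\le d\le Ck^p\le k^{p+1}$. Define the integer $m$ by
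\[
n_0:=k^{5m-5p}\le n<k^{5m-5p+5}.
\]
The assumption $d^{16}\le n\le d^M$ gives $4p<m\le Mp=p^2/8$. Expectations over $u$ and $u'$ are with respect to the uniform distribution on the unit sphere $\mathbb S^{k-1}$. We write $S_j$ for the first coordinate of a uniform point of $\mathbb S^{j-1}$.

\textbf{Subspaces.} Place $p$ mutually orthogonal copies of $\bigoplus_{i=1}^p(\R^k)^{\otimes i}$ in $\R^d$. For $u\in\mathbb S^{k-1}$ let $V_u$ be the sum, over the copies, of
\[
\bigoplus_{i=1}^{p-1}\big(u^{\otimes(i-1)}\otimes u^\perp\big)\ \oplus\ \big(u^{\otimes(p-1)}\otimes\R^k\big).
\]
Its dimension is $N=p(p(k-1)+1)$. Let $e_{u,j}\in V_u$ be the vector $u^{\otimes p}$ in the $j$th copy. Let $a_u$ be the unit vector that equals $\frac1p(u,u^{\otimes2},\dots,u^{\otimes p})$ in every copy. Write $Q_a(u)$ for the squared norm of the projection of $a$ on $V_u$. With $\xi=\ip u{u'}$,
\begin{equation}\label{eq:flat}
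Q_{a_u}(u')=\frac1p\Big(\sum_{i=1}^{p-1}\xi^{2i-2}(1-\xi^2)+\xi^{2p-2}\Big)=\frac1p\qquad\text{for all }u,u' .
\end{equation}
Let $\hat a=a/\|a\|$, where $\hat0$ is any fixed unit vector. Define
\[
\cV(a)=\E_u\big(Q_{\hat a}(u)-1/p\big)^2\in[0,1].
\]
This quantity will control both the cost of playing $a$ and the information that it yields.

\textbf{Matching moments.} There is a function $h$ with $\|h\|_\infty\le C_1k^m$ and
\begin{equation}\label{eq:h}
\E[h(S_k)S_k^i]=1\qquad\text{for }0\le i\le2m .
\end{equation}
Indeed, the density of $Y=\sqrt kS_k$ is at least a constant on $[-1,1]$. So the matrix with entries $\E[Y^{i+j}\mathbf 1\{|Y|\le1\}]$, for $0\le i,j\le2m$, has a bounded inverse. Take $h$ to be $\mathbf 1\{|Y|\le1\}$ times the polynomial in $Y$ of degree at most $2m$ that solves $\E[hY^i]=k^{i/2}$. Put $\varepsilon=1/(2C_1k^m)$.

\textbf{Distributions.} Each distribution below is the law of $r\zeta$, for a radius $r$ and an independent unit vector $\zeta$.
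\begin{itemize}
\item Under $\kappa_u$, the vector $\zeta$ is uniform on the sphere of $V_u$, and $r$ has a fixed $C^\infty$ density $\varrho$ supported in $[1/4,1/3]$.
\item The distribution $\tilde\kappa_u$ is obtained from $\kappa_u$ by giving $\zeta$ the density $1-\prod_{j=1}^pX_j$, where $X_j=\ip\zeta{e_{u,j}}$.
\item Under $\beta$, we draw $u'$ uniformly, $\zeta$ is uniform on the sphere of $V_{u'}^\perp\subset\R^d$, and $r$ is uniform on $[1/8,1/2]$.
\end{itemize}
For a weight $\delta\in(0,1/2]$ chosen below, let
\[
\mu_0=(1-\delta)\beta+\delta\,\E_{u'}\kappa_{u'},\qquad
\mu_u=\mu_0+\delta\varepsilon\Big(\tilde\kappa_u-\E_{u'}\big[h(\ip u{u'})\kappa_{u'}\big]\Big).
\]
By \eqref{eq:h} and $\varepsilon|h|\le1/2$, each $\mu_u$ is a probability measure. Let $f_0(a)=\mu_0(\ke(a,\cdot))$ and $f_u(a)=\mu_u(\ke(a,\cdot))$. Let $P_0^a$ and $P_u^a$ be the corresponding laws of $\|a-y\|^2-\|a\|^2$, which is equivalent to the feedback.

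\begin{lemma}\label{lem:loss}
Let $\Delta=k^{-m-2p}$. There are $\delta\in(0,1/2]$ and $f^*\in\R$ such that $f_0(a)\ge f^*+k^{-2p}\cV(a)$ for all $a\in\cA$, and $f_u(a_u)\le f^*-\Delta$ for all $u$.
\end{lemma}

\begin{lemma}\label{lem:info}
For all $a\in\cA$, $\ \E_u\KL(P_0^a\,\|\,P_u^a)\le C\big(k^{-4m+4p}\,\cV(a)+k^{-6m}\big)$.
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:lower}}
Draw $u$ uniformly, and then draw $y_1,\dots,y_n$ independently from $\mu_u$. Let $g_u=f_u-\min_{\cA}f_u\ge0$. The average of $\cR_n$ over these draws is at least $\E\sum_{t\le n}g_u(a_t)$. By Lemma~\ref{lem:loss},
\begin{equation}\label{eq:gap}
g_u(a)\ge k^{-2p}\cV(a)+\Delta-|f_u(a)-f_0(a)| .
\end{equation}
Let $\tau$ be the first round in which $k^{-2p}\sum_{t\le\tau}\cV(a_t)\ge n_0\Delta$, or $n_0$ if that is earlier. In both cases $\sum_{t\le\tau}(k^{-2p}\cV(a_t)+\Delta)\ge n_0\Delta$. Let $\mathcal E_u$ be the event that $\sum_{t\le\tau}g_u(a_t)\ge n_0\Delta/2$.

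First run the algorithm against $\mu_0$, so that its actions are independent of $u$. By Pinsker's inequality, Lemma~\ref{lem:info} and $m>4p$, every $a$ satisfies
\[
\E_u|f_u(a)-f_0(a)|\le Ck^{-2m+2p}\le C\Delta/k .
\]
By \eqref{eq:gap} and Markov's inequality, $\mathcal E_u$ has probability at least $3/4$ on average over $u$.

Next compare the laws of the history up to round $\tau$ under $\mu_0$ and under $\mu_u$. We have $\sum_{t\le\tau}\cV(a_t)\le k^{2p}n_0\Delta+1\le2k^{4m-5p}$. By the chain rule and Lemma~\ref{lem:info}, the divergence from the first law to the second is on average at most
\[
C\big(k^{-4m+4p}k^{4m-5p}+n_0k^{-6m}\big)\le Ck^{-p}.
\]
By Pinsker's inequality, $\mathcal E_u$ has average probability at least $1/2$ when the adversary uses $\mu_u$. Some sequence $y_1,\dots,y_n$ therefore gives
\[
\cR_n\ge\frac{n_0\Delta}4=\frac{k^{4m-7p}}4\ge\frac{k^{-3p-4}}4\,n^{4/5}\ge d^{-4}n^{4/5}.
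\]
This proves the theorem. \qed

\subsubsection{Technical Results used in Proof of Theorem~\ref{thm:lower}}

\begin{proof}[Proof of Lemma~\ref{lem:loss}]
Every point $y$ in the support of $\mu_0$ has $\|y\|\le1/2$. Hence
\[
\|\hat a-y\|^2-\|a-y\|^2=(1-\|a\|)(1+\|a\|-2\ip{\hat a}y)\ge0 .
\]
So $f_0(a)\ge f_0(\hat a)$, and we may assume that $\|a\|=1$.

Let $G(\xi)=\E_{r\sim\varrho}\,\psi(1+r^2-2r\xi)$. By Definition~\ref{def:radial}, $G(\xi)=\sum_{i\ge0}b_i\xi^i$ with every $b_i>0$. Since $1+r^2-5r/2\ge0$ for $r\le1/2$, we have $G(5/4)\le1$, and so $b_i\le(4/5)^i$. The expected loss of $a$ under $\kappa_u$ is $\Gamma_1(Q_a(u))$, where
\[
\Gamma_1(Q)=\E\,G(\sqrt Q\,S_N)=\sum_ib_{2i}\,\E[S_N^{2i}]\,Q^i .
\]
On $[0,1]$ this function satisfies $c/N\le\Gamma_1'\le C/N$ and $\Gamma_1''\ge c/N^2$. In the same way, the expected loss under $\beta$ is $\E_u\Gamma_2(1-Q_a(u))$ for a convex $\Gamma_2$ with $c/(d-N)\le\Gamma_2'\le C/(d-N)$. Thus
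\[
f_0(a)=\E_u\Theta(Q_a(u)),\qquad\Theta(Q)=\delta\Gamma_1(Q)+(1-\delta)\Gamma_2(1-Q).
\]
Choose $\delta$ so that $\Theta'(1/p)=0$. Then $ck^{1-p}\le\delta\le Ck^{1-p}$, and $\Theta''\ge ck^{-1-p}\ge2k^{-2p}$. The first claim follows with $f^*=\Theta(1/p)$.

By \eqref{eq:flat}, $f_0(a_u)=f^*$, and $a_u$ has the same expected loss under every $\kappa_{u'}$. The projection of $a_u$ on $V_u$ is $\frac1p\sum_je_{u,j}$. Using $\E h(S_k)=1$ we obtain
\[
f^*-f_u(a_u)=\delta\varepsilon\;\E_{\kappa_u}\Big[\prod_jX_j\cdot G\Big(\frac1p\sum_jX_j\Big)\Big].
\]
Every monomial in the $X_j$ has non-negative expectation. Keeping only the term of degree $p$ in $G$ bounds the expectation below by $c\,\E\prod_jX_j^2=c/(N(N+2)\cdots(N+2p-2))$. Hence $f^*-f_u(a_u)\ge ck^{1-p}k^{-m}k^{-p}\ge\Delta$.
\end{proof}

For a function $f$ on $\mathbb S^{k-1}$, let $f_{>j}$ be its projection on the spherical harmonics of degree above $j$. Tensors carry the Euclidean norm.

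\begin{lemma}\label{lem:tensor}
Let $f(u)=\ip T{u^{\otimes q}}$ with $\|T\|\le1$. Then $\|f_{>j}\|_2^2\le C_jk^{-j-1}$ and $\|f\|_2^2\le C_qk^{-q/2}$ for large $k$.
\end{lemma}
\begin{proof}
Let $\mathsf S$ be the map $T\mapsto f$. The operator $\mathsf S\mathsf S^*$ has kernel $\ip u{u'}^q$, is positive semidefinite and has trace one. By (T4) it acts as a scalar on each $\mathbb H_i$, and this scalar is at most $1/\dim\mathbb H_i$. This gives the first bound. For the second, $\|f\|_2^2=\ip{T\otimes T}{\E u^{\otimes2q}}\le\|\E u^{\otimes2q}\|=(\E S_k^{2q})^{1/2}$.
\end{proof}

\begin{lemma}\label{lem:test}
Let $a\in\cA$, and let $\varphi$ and its first $4m$ derivatives be bounded by a constant. Put $\Psi(u)=\E_{\kappa_u}\varphi(\ip a\zeta)$ and $\tilde\Psi(u)=\E_{\tilde\kappa_u}\varphi(\ip a\zeta)$. Then
\[
\E_u\Big(\tilde\Psi(u)-\E_{u'}\big[h(\ip u{u'})\Psi(u')\big]\Big)^2\le C\big(k^{-2m+4p}\cV(a)+k^{-4m}\big).
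\]
\end{lemma}
\begin{proof}
Let $(\mathsf Hf)(u)=f(u)-\E_{u'}[h(\ip u{u'})f(u')]$. The function to be bounded is $(\tilde\Psi-\Psi)+\mathsf H\Psi$.

\textbf{Step 1: The term $\tilde\Psi-\Psi$.} Under $\kappa_u$ the law of $\zeta$ is invariant under a change of sign of each $X_j$. Averaging $\prod_jX_j\cdot\varphi(\ip a\zeta)$ over these signs produces a $p$-fold difference of $\varphi$. So
\[
|\tilde\Psi(u)-\Psi(u)|\le\|\varphi^{(p)}\|_\infty\prod_{j=1}^p|\ip a{e_{u,j}}| .
\]
The product equals $|\ip T{u^{\otimes p^2}}|$ for a tensor with $\|T\|\le1$. Lemma~\ref{lem:tensor} gives $\|\tilde\Psi-\Psi\|_2^2\le Ck^{-p^2/2}\le Ck^{-4m}$.

\textbf{Step 2: The operator $\mathsf H$.} By (T4), $\mathsf H$ acts on $\mathbb H_i$ as the scalar $1-\E[h(S_k)P_i(S_k)]$. For $i\le2m$ this is zero, by \eqref{eq:h} and $P_i(1)=1$. For $i>2m$ its modulus is at most $1+\|h\|_\infty(\dim\mathbb H_i)^{-1/2}\le C$. So $\mathsf H$ is bounded on $L_2$ and annihilates all polynomials of degree at most $2m$.

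\textbf{Step 3: The term $\mathsf H\Psi$.} Under $\kappa_u$, the variable $\ip a\zeta$ has the law of $\sqrt{Q_a(u)}\,S_N$. Taylor's theorem and $\E S_N^{4m}\le Ck^{-2m}$ give $\Psi=P(Q_a)+\mathcal O(k^{-2m})$ uniformly, where $P$ is a polynomial of bounded degree with bounded coefficients. With $Q_0=\|a\|^2/p$, write
\[
P(Q_a)=P(Q_0)+(Q_a-Q_0)\,g,
\]
where $g$ is again such a polynomial in $Q_a$.

A component $T\in(\R^k)^{\otimes i}$ of $a$ contributes $\|T(u^{\otimes(i-1)},\cdot)\|^2-\mathbf 1\{i<p\}\ip T{u^{\otimes i}}^2$ to $Q_a(u)$. Hence $Q_a$ has degree at most $2p$, and it is a sum of boundedly many functions $\ip{T'}{u^{\otimes q}}$ with $\|T'\|\le1$. Products of such functions have the same form. So Lemma~\ref{lem:tensor} gives $\|g_{>2m-2p}\|_2^2\le Ck^{-2m+2p}$.

The function $P(Q_a)-(Q_a-Q_0)g_{>2m-2p}$ is a polynomial of degree at most $2m$, so $\mathsf H$ annihilates it. Also $Q_a-Q_0=\|a\|^2(Q_{\hat a}-1/p)$, and (T4) gives $\|Q_a-Q_0\|_\infty^2\le Ck^{2p}\cV(a)$. Therefore $\|\mathsf H\Psi\|_2^2\le C(k^{-2m+4p}\cV(a)+k^{-4m})$.
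\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:info}]
The observation is $Z=r^2-2r\xi$ with $\xi=\ip a\zeta$. Let $I_0=[1/20,1/8]$. Under $\beta$ we have $|\xi|\le1/100$ with probability at least $1/2$. Given such a $\xi$, the density of $Z$ on $I_0$ is $\frac83/(2r-2\xi)\ge2$. Hence $P_u^a$ dominates one half of Lebesgue measure on $I_0$.

Let $\chi:\R\to[0,1]$ be smooth, equal to one on $[-1/200,1/200]$ and zero outside $[-1/100,1/100]$. Split the part of $\mu_u$ other than $(1-\delta)\beta$ by weighting it with $\chi(\xi)$ and with $1-\chi(\xi)$. Let $P_u'$ and $P_u''$ be the resulting measures for $Z$, and define $P_0'$ and $P_0''$ in the same way. Then $P_0^a-P_u^a=(P_0'-P_u')+(P_0''-P_u'')$.

Since $\varepsilon|h|\le1/2$, we have $P_u''\ge P_0''/2$. It follows that $|P_0''-P_u''|\le P_u''\le P_u^a$. The total mass of $P_u''$ is at most $2\Pr(|S_N|>1/200)\le Ck^{-6m}$.

The measures $P_u'$ and $P_0'$ are supported in $I_0$. Their densities $p_u(z)$ and $p_0(z)$ are the integrals, against the corresponding parts of $\mu_u$ and $\mu_0$, of
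\[
\varphi_z(\xi)=\chi(\xi)\,\frac{\varrho(\xi+\sqrt{\xi^2+z})}{2\sqrt{\xi^2+z}} .
\]
The derivatives of $\varphi_z$ are bounded uniformly over $z\in I_0$. Lemma~\ref{lem:test} therefore gives
\[
\E_u(p_u(z)-p_0(z))^2\le C\varepsilon^2\big(k^{-2m+4p}\cV(a)+k^{-4m}\big).
\]
Finally,
\[
\KL(P_0^a\,\|\,P_u^a)\le\int\Big(\frac{dP_0^a}{dP_u^a}-1\Big)^2dP_u^a\le4\int_{I_0}(p_u-p_0)^2\,dz+2P_u''(\R).
\]
Averaging over $u$ and using $\varepsilon^2\le Ck^{-2m}$ completes the proof.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:ball}}
Let $j=2M+2$ and let $u$ be uniform on $\mathbb S^{d-1}$. The functions $g(a)=e^{-\|a\|^2/2\sigma^2}$ and $g(a)\ip ua^j$ have RKHS norms $1$ and $\sigma^j\sqrt{j!}$. Let the loss in round $t$ be $c_0\,g(a)(\xi_t-\ip ua^j)$, where $c_0=1/(1+\sigma^j\sqrt{j!})$ and the $\xi_t$ are independent and uniform on $[-1,1]$.

Compare this game with the one whose loss is $c_0g(a)\xi_t$. At an action $a$, the two laws of the feedback are within $\ip ua^j$ in total variation, and $\E_u\ip ua^j\le Cd^{-M-1}$. So the two histories can be coupled to agree with probability at least $1-C/d$. In the second game the actions are independent of $u$. It follows that $\E\ip u{a_t}^j\le C/d$ in the first game, for every $t$. The expected regret against the action $u$ is then at least $c_0n(e^{-1/(2\sigma^2)}-C/d)$. \qed

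\section{Regret Bound under Noisy Feedback}\label{app:noise}

\begin{proof}[Proof of Theorem~\ref{thm:noise}]
Rescale and translate so that $\sigma=1$ and $0\in\cA$. As before, let $\lambda=(d^3/n)^{1/5}\le1/e$ and $J=\lceil3\log(d/\lambda)\rceil+1$. Put $Z=3(1+R^2)\sqrt J$, $\nu=\mu-\bar\mu$ and $F(a)=\nu(\ke(a,\cdot))$. We show that for every finitely supported $\bar\mu$ on $\cA$ there is a distribution $\pi$ on $\cA$ such that, for all $\mu$ on $\cA$,
\begin{equation}\label{eq:noisy}
\max_{x\in\cX}|F(x)|\le e^{CZ}\Big(\lambda+\frac d\lambda\|F\|_{L_2(\pi)}\Big).
\end{equation}
Steps 1 and 3 of the proof of Theorem~\ref{thm:upper}, with the probes $\phi_a=\ke(a,\cdot)$, then give the result.

\textbf{Step 1: Reduction to reciprocals.} Fix $x\in\cX$. Let $g(y)=e^{-\|y\|^2/2}$ and $\xi(y)=\ip xy\in[-R^2,R^2]$. For $|z|=Z$ let $A=z-\xi$, so that $1\le|A|\le2Z$. By Cauchy's formula,
\[
|F(x)|\le|\nu(ge^\xi)|\le Ze^Z\max_{|z|=Z}|\nu(g/A)| .
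\]

\textbf{Step 2: An approximate reciprocal.} The polynomial $P=\sum_{j<J}\xi^j/z^{j+1}$ satisfies $|1-AP|=|\xi/z|^J\le3^{-J}\le\lambda$. Its squared norm in the RKHS of $e^{\ip y{y'}/3}$ is at most $\sum_{j<J}3^jj!R^{2j}/Z^{2j+2}\le1$. Let $\mathsf S$ be the restriction map from this RKHS to $L_2(\bar\mu)$. Define the ridge regression fit
\[
h=(\mathsf S\mathsf S^*+\lambda)^{-1}\mathsf SP,\qquad V=\mathsf S^*h=\E_{b\sim\bar\mu}\big[h(b)e^{\ip b\cdot/3}\big].
\]
Then $\|h\|_{L_2(\bar\mu)}\le\lambda^{-1/2}$ and $\mathsf S(P-V)=\lambda h$. So $E=1-AV$ satisfies $\bar\mu(|E|^2)\le CZ^2\lambda$. By \eqref{eq:newton} and positivity,
\[
|\nu(g/A)|\le2|\nu(gV)|+|\nu(g\,AV\cdot V)|+|\nu(gE\bar E)|+CZ^2\lambda .
\]

\textbf{Step 3: Measuring products.} Let $\mathbb P=(\delta_0+\bar\mu)/2$. Each of $1,V,AV,E,\bar E$ has the form $\E_{b\sim\mathbb P}[(\alpha(b)+\beta(b)\xi)e^{\ip b\cdot/3}]$ with $\||\alpha|+|\beta|\|_{L_2(\mathbb P)}\le CZ/\sqrt\lambda$. Draw $b,b'$ independently from $\mathbb P$ and put $a=(b+b')/3$. For $x'\in\cX$ and $0\le\theta\le\theta_0:=1/(3+3R^2)$, the point $a+\theta x'$ lies in $\cA$. Let
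\[
\varphi_{x'}(\theta)=\nu\big(g\,e^{\ip{a+\theta x'}\cdot}\big)=e^{\|a+\theta x'\|^2/2}F(a+\theta x'),
\qquad\Xi=\max_{x'\in\cX,\,j\le2}|\varphi_{x'}^{(j)}(0)| .
\]
As in \eqref{eq:product}, each of the three integrals in Step 2 is at most $CZ^2\lambda^{-1}(\E\,\Xi^2)^{1/2}$. The derivatives in $\Xi$ are polynomials of degree at most two in $x'$, and $\theta_0^J|\varphi_{x'}^{(J)}|\le2e^{R^2/2}$. Draw $x'$ and $\theta$ as in Lemma~\ref{lem:deriv}, and let $\pi$ be the law of $a+\theta x'$. That lemma gives $(\E\,\Xi^2)^{1/2}\le e^{CZ}d\,(\|F\|_{L_2(\pi)}+\lambda^2/d)$, and \eqref{eq:noisy} follows.
\end{proof}

\section{Technical Results}\label{app:tech}
We have used the following classical facts.

\textbf{(T1) Minimax theorem} \citep{Kne}. Let $X$ be a non-empty compact convex subset of a Euclidean space, and let $Y$ be a non-empty convex subset of a vector space. If $f:X\times Y\to\R$ is affine in each argument, then $\min_x\sup_yf=\sup_y\min_xf$.

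\textbf{(T2) Optimal design} \citep{KW}. For every linear space $\mathcal P$ of real functions on a finite set there is a distribution $\pi'$ on that set such that $\|f\|_\infty^2\le\dim(\mathcal P)\,\|f\|_{L_2(\pi')}^2$ for all $f\in\mathcal P$.

\textbf{(T3) Polynomial inequalities.} Let $P$ be a polynomial of degree below $J$, and give $[0,\theta_0]$ the uniform probability measure. Expansion in Legendre polynomials gives $\|P\|_\infty\le J\|P\|_2$. Markov's inequality for polynomials gives $\|P'\|_\infty\le2J^2\|P\|_\infty/\theta_0$.

\textbf{(T4) Spherical harmonics} \citep[Chapter 2]{AH}. For $k\ge3$, the space $L_2(\mathbb S^{k-1})$ is the orthogonal sum of the spaces $\mathbb H_i$ of harmonics of degree $i$. Their dimensions are non-decreasing in $i$, and $\dim\mathbb H_i\ge\binom ki$. The polynomials of degree at most $j$ restrict to $\bigoplus_{i\le j}\mathbb H_i$, and by the addition formula they satisfy $\|f\|_\infty^2\le(k+1)^j\|f\|_2^2$. By the Funk--Hecke formula, the integral operator with a bounded kernel $h(\ip u{u'})$ acts on $\mathbb H_i$ as the scalar $\E[h(S_k)P_i(S_k)]$. Here $P_i$ is a polynomial of degree $i$ with $P_i(1)=1$ and $\E P_i(S_k)^2=1/\dim\mathbb H_i$. Finally, $\E S_k^{2j}\le(2j-1)!!\,k^{-j}$.

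\end{document}
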